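# A SHORT CONVERGENCE PROOF FOR DISTRIBUTIONALLY ROBUST STOCHASTIC DUAL DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duque and Morton showed that their Wasserstein variant of stochastic dual dynamic programming (SDDP) reaches an optimal solution after finitely many iterations with probability one. Their setting is a multistage linear program with finite supports, stagewise independent uncertainty sets, and nonempty compact feasible regions, with valid initial cuts and sampling probabilities bounded away from zero. We give a short proof under these hypotheses. It counts the sets on which a cut can touch the true cost-to-go function, rather than the cuts themselves. Eventual optimality then follows without assuming extreme point solutions or consistent tie-breaking. The same count bounds the expected number of iterations at which the policy is not optimal.

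**Key words.** stochastic dual dynamic programming, distributionally robust optimization, finite convergence

**AMS subject classifications.** 90C15, 90C39, 90C47

## 1. Introduction.

In a distributionally robust multistage program, each decision is made against the worst distribution for the next stage within a given uncertainty set. When the model is linear and the supports are finite, the cost-to-go functions are polyhedral. They can then be approximated from below by cuts, as in the stochastic dual dynamic programming (SDDP) algorithm of Pereira and Pinto [9]; see Füllner and Rebennack [3] for a review. Philpott, de Matos, and Kapelevich [10] adapt SDDP to uncertainty sets based on a modified χ² distance. Duque and Morton [2] treat Wasserstein sets and let the forward pass favor the current worst-case distribution. Their main result [2, Theorem 4.5] is finite convergence with probability one.

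The standard route to such results is due to Philpott and Guan [11]. Versions of it appear in Shapiro [13], in Guigues and Bandarra [6], who also allow cut selection, and in [2]. Once the cuts are known to be valid, it has four steps:

1. A backward induction on dual extreme points shows that only finitely many cuts arise.
2. Consistent tie-breaking makes the policy eventually constant.
3. The second Borel–Cantelli lemma shows that every scenario is sampled afterward. Adaptive sampling calls for its conditional form.
4. Another backward induction shows that the final policy is optimal.

Girardeau, Leclère, and Philpott [4] and Guigues [5] treat general convex problems and so do without extreme points, but their conclusions are asymptotic. Lan [7] and Leclère [8] bound the number of iterations needed for approximate optimality in risk-neutral models.

In this paper we replace the four steps by a single count. A valid cut touches the epigraph of the true cost-to-go function along a face. Hence only finitely many *contact sets* are possible, whatever the algorithm does. If the current policy is not optimal, then some node of the scenario tree yields a new contact set as soon as it is sampled. Taking expectations finishes the proof. We never need to show that the cuts or the policy stabilize, so the extreme point and tie-breaking assumption of [2] drops out. Without that assumption the cuts may indeed change forever (section 5.2).

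Several ingredients come from earlier work. The reformulation and algorithm are those of [2], and Lemmas 3.1 and 4.1 are standard facts that we reprove. The closest arguments are those of Zou, Ahmed, and Sun [14] and Lan [7]. For binary states and a finite supply of cuts, [14] uses the idea that an inexact approximation is improved by sampling a suitable node. Lan counts well-separated points at which the approximation is nearly exact, and turns this count into a bound on expected iterations. Viewing Benders cuts through the faces they support is familiar from cut selection; see Brandenberg and Stursberg [1]. Our contribution is to use contact sets as the measure of progress, which we have not seen in earlier analyses of SDDP.

Section 2 gives the model, and section 3 the algorithm. Section 4 proves convergence. Section 5 discusses when the iterates also become constant, and section 6 concludes.

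*Notation and standard facts:* We write $[n]=\{1,\dots,n\}$. A *face* of a polyhedron is the possibly empty subset on which a valid linear inequality holds with equality. We use three textbook facts [12]. A feasible, bounded linear program and its dual attain the same optimal value. A projection of a polyhedron is a polyhedron. A polyhedron has finitely many faces.

## 2. Problem statement.

There are $T\ge2$ stages and a given initial state $x_0$. Stage $t$ has realizations $\xi_t^j$, $j\in[n_t]$, with $n_1=1$, and feasible regions

$$\mathcal X_t(x_{t-1},\xi_t)=\{x_t\ge0: A_tx_t=B_tx_{t-1}+\xi_t\}.$$

The cost-to-go functions are $Q_{T+1}\equiv0$ and

$$Q_t(x_{t-1},\xi_t)=\min_{x_t\in\mathcal X_t(x_{t-1},\xi_t)}\Big\{c_tx_t+\max_{p\in\mathcal P_{t+1}}\sum_{j\in[n_{t+1}]}p^jQ_{t+1}(x_t,\xi_{t+1}^j)\Big\}.\tag{2.1}$$

To treat all stages alike, we give stage $T+1$ a single dummy realization. The model to be solved is (2.1) with $t=1$.

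A *node* of stage $t$ is a sequence $v=(j_1,\dots,j_t)$ with $j_s\in[n_s]$, and its children are the nodes $(v,j)$. A *policy* assigns a decision to each node of stages $1,\dots,T$. It is *optimal* if each decision solves (2.1), given the node's realization and the parent's decision (or $x_0$ at the root).

The feasible states are $S_0=\{x_0\}$ and $S_t=\bigcup\{\mathcal X_t(x,\xi_t^j):x\in S_{t-1},\ j\in[n_t]\}$. As in [2], we assume the following.

**(A.1)** Each $\mathcal P_t$ is the Wasserstein ball of radius $r\ge0$ around nominal probabilities $q_t^i>0$, $i\in[n_t]$. That is, with $d_t^{i,j}=\|\xi_t^i-\xi_t^j\|$, it consists of the vectors $p$ with $p^j=\sum_iz^{i,j}$, where

$$z\ge0,\qquad \sum_jz^{i,j}=q_t^i\quad\forall i,\qquad\sum_{i,j}d_t^{i,j}z^{i,j}\le r.$$

**(A.2)** The set $\mathcal X_t(x,\xi_t^j)$ is nonempty and compact for all $t\in[T]$, $x\in S_{t-1}$, and $j\in[n_t]$.

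## 3. Distributionally robust SDDP.

### 3.1. Single-level reformulation.

The inner maximum in (2.1) is a bounded linear program in $z$. It is feasible because $d_{t+1}^{i,i}=0$. Replacing it by its dual gives

$$Q_t(x_{t-1},\xi_t)=\min_{x_t,\gamma_t,\nu_t}\ c_tx_t+r\gamma_t+\sum_iq_{t+1}^i\nu_t^i\tag{3.1a}$$

$$\text{s.t.}\quad A_tx_t=B_tx_{t-1}+\xi_t,\quad x_t\ge0,\quad\gamma_t\ge0,\tag{3.1b}$$

$$d_{t+1}^{i,j}\gamma_t+\nu_t^i\ge Q_{t+1}(x_t,\xi_{t+1}^j)\quad\forall i,j\in[n_{t+1}].\tag{3.1c}$$

The $x_t$ component of any optimal solution of (3.1) solves (2.1).

**Lemma 3.1.** *Assume (A.1)–(A.2). For each $t\in[T+1]$ and each realization $\xi_t$, the function $Q_t(\cdot,\xi_t)$ is finite on $S_{t-1}$, and there is a polyhedron $E_t(\xi_t)$ such that, for $x\in S_{t-1}$,*

$$(x,\theta)\in E_t(\xi_t)\iff\theta\ge Q_t(x,\xi_t).$$

*Proof.* For $t=T+1$ take $\{\theta\ge0\}$. Suppose the claim holds for $t+1$, and let $x_{t-1}\in S_{t-1}$. Then (3.1c) can be written as

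$$(x_t,\ d_{t+1}^{i,j}\gamma_t+\nu_t^i)\in E_{t+1}(\xi_{t+1}^j)\quad\forall i,j,$$

so (3.1) is a linear program. It is feasible by (A.2). It is bounded because $\nu_t^i\ge Q_{t+1}(x_t,\xi_{t+1}^i)$, and a finite function with closed epigraph is bounded below on the compact set $\mathcal X_t(x_{t-1},\xi_t)$. Its minimum is therefore attained. Append the constraint that $\theta$ is at least the objective, and project onto $(x_{t-1},\theta)$ to obtain $E_t(\xi_t)$. ∎

### 3.2. SDDP algorithm with dynamic sampling.

For $t=2,\dots,T$ and $j\in[n_t]$, the algorithm stores a finite set $\mathcal C_t^j$ of affine functions, called *cuts*. We fix $\mathcal C_{T+1}^1=\{0\}$. A cut $\ell$ for the pair $(t,j)$ is *valid* if $\ell\le Q_t(\cdot,\xi_t^j)$ on $S_{t-1}$. The *subproblem* $P_t(x_{t-1},\xi_t)$ is problem (3.1) with (3.1c) replaced by

$$d_{t+1}^{i,j}\gamma_t+\nu_t^i\ge\ell(x_t)\quad\forall i,j\in[n_{t+1}],\ \ell\in\mathcal C_{t+1}^j.\tag{3.2}$$

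As in [2], the initial cuts are valid and keep the subproblems bounded. Let $\pi$ denote the multiplier of the equation in (3.1b), and $z_\ell^{i,j}\ge0$ the multipliers of (3.2).

**Algorithm 3.1** (Algorithms 3.1 and 3.2 of [2], without termination). Fix $\beta\in[0,1)$. For $k=0,1,2,\dots$, perform two passes.

*Forward pass.* Set $\hat x_0=x_0$ and $j_1=1$. For $t=1,\dots,T-1$, solve $P_t(\hat x_{t-1},\xi_t^{j_t})$ to obtain $(\hat x_t,\hat\gamma_t,\hat\nu_t)$ and optimal multipliers $z$. If $t<T-1$, draw $j_{t+1}=j$ with probability

$$\beta\sum_{i,\ell}z_\ell^{i,j}+(1-\beta)q_{t+1}^j.\tag{3.3}$$

*Backward pass.* For $t=T,\dots,2$ and $j\in[n_t]$, solve $P_t(\hat x_{t-1},\xi_t^j)$ to obtain its value $\hat\theta$ and an optimal multiplier $\pi$. Add to $\mathcal C_t^j$ the cut

$$\ell(x)=\hat\theta+\pi B_t(x-\hat x_{t-1}).\tag{3.4}$$

Dual feasibility gives $\sum_{j,\ell}z_\ell^{i,j}=q_{t+1}^i$, so (3.3) defines a probability mass function.

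Call the cut (3.4) *violated* if $\ell(\hat x_{t-1})>d_t^{i,j}\hat\gamma_{t-1}+\hat\nu_{t-1}^i$ for some $i$. The implementation in [2] adds only violated cuts. To cover both versions, we allow any cut that is not violated to be skipped. Stored cuts are never removed.

The choice among optimal solutions, and the decision to skip a cut, may be arbitrary deterministic functions of the run so far. This includes warm starts and solvers that return nonextreme solutions. Duque and Morton impose the following further condition, which section 4 does not use.

**(A.3)** The solver returns primal and dual extreme points, and it returns the same solutions whenever it is given the same subproblem.

## 4. Convergence of the algorithm.

We first check validity.

**Lemma 4.1.** *Assume (A.1)–(A.2) and valid initial cuts. Then every cut generated by Algorithm 3.1 is valid.*

*Proof.* Suppose the cuts stored so far are valid, and consider the next cut (3.4). For each $x\in S_{t-1}$, the subproblem $P_t(x,\xi_t^j)$ is a relaxation of (3.1). Its dual feasible region does not depend on $x$, and the dual solution that produced the cut has objective value $\ell(x)$. Weak duality gives $\ell(x)\le Q_t(x,\xi_t^j)$. ∎

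The *contact set* of a valid cut $\ell$ for $(t,j)$ is

$$\{x\in S_{t-1}:\ell(x)=Q_t(x,\xi_t^j)\}.$$

The next lemma concerns only the model.

**Lemma 4.2.** *Assume (A.1)–(A.2). For $t=2,\dots,T$ and $j\in[n_t]$, the number $N_t^j$ of distinct contact sets of valid cuts is finite.*

*Proof.* The states reachable along a fixed node $(j_1,\dots,j_{t-1})$ form a projection of a polyhedron. Thus $S_{t-1}$ is a finite union of polyhedra $D$. For each $D$ and each valid cut $\ell$, we have $\theta\ge Q_t(x,\xi_t^j)\ge\ell(x)$ on the polyhedron $\{(x,\theta)\in E_t(\xi_t^j):x\in D\}$. The part of the contact set lying in $D$ is therefore the projection of the face on which $\theta=\ell(x)$. There are finitely many faces for each $D$. ∎

For a node $v$ of stage $t\le T-1$, let $(x_v^k,\gamma_v^k,\nu_v^k)$ be the stage-$t$ solution that the forward pass of iteration $k$ would return if its first $t$ indices were $v$. These solutions are determined by the draws made before iteration $k$. Extend them to stage $T$ by solving $P_T$. The decisions $x_v^k$ form the *policy of iteration $k$*.

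Call $v$ *exact* at iteration $k$ if its solution satisfies (3.1c). Every node of stage $T$ is exact. The solution at an exact node is optimal for a relaxation of (3.1) and feasible for (3.1). It is thus optimal for both problems, and for any problem between them:

> **(∗)** At an exact node, the solution is optimal for (3.1), and the subproblem has the same value as (3.1). This remains true after further valid cuts are added.

Finally, put

$$N=\sum_{t=2}^T\sum_{j\in[n_t]}N_t^j,\qquad\delta=\prod_{t=2}^{T-1}\Big((1-\beta)\min_{j\in[n_t]}q_t^j\Big)>0,$$

with $\delta=1$ when $T=2$.

**Theorem 4.3.** *Assume (A.1)–(A.2), and run Algorithm 3.1 with $\beta\in[0,1)$ and valid initial cuts that keep the subproblems bounded. The expected number of iterations at which some node is not exact is at most $N/\delta$. Consequently, with probability one, there is a finite iteration from which onward every policy is optimal and the first-stage subproblem returns the optimal value and an optimal solution of the model.*

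*Proof.* Condition on the draws made before iteration $k$, and suppose that some node is not exact. Choose such a node $v$ whose stage $t$ is largest. Then $t\le T-1$, and all children of $v$ are exact. The solution at $v$ satisfies (3.2) but not (3.1c), so there are $i,j$ with

$$Q_{t+1}(x_v^k,\xi_{t+1}^j)>d_{t+1}^{i,j}\gamma_v^k+\nu_v^{i,k}\ge\ell(x_v^k)\quad\forall\ell\in\mathcal C_{t+1}^j.\tag{4.1}$$

By (3.3), the forward pass visits $v$ with probability at least $\delta$. If it does, the backward pass solves $P_{t+1}(x_v^k,\xi_{t+1}^j)$. This is the subproblem of the exact child $(v,j)$, possibly with more valid cuts. By (∗), its value is $Q_{t+1}(x_v^k,\xi_{t+1}^j)$, so the resulting cut has $x_v^k$ in its contact set. By (4.1), this cut is violated and hence stored, and no earlier cut in $\mathcal C_{t+1}^j$ has $x_v^k$ in its contact set. Thus $\mathcal C_{t+1}^j$ gains a new contact set.

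By Lemma 4.2, such a gain occurs in at most $N$ iterations of any run. Taking expectations,

$$\delta\sum_{k\ge0}\Pr(\text{some node is not exact at iteration }k)\le\sum_{k\ge0}\Pr(\text{a gain occurs at iteration }k)\le N.$$

This is the stated bound. A count with finite expectation is finite with probability one, so eventually all nodes are exact at every iteration. The remaining claims follow from (∗). ∎

Since (A.3) only restricts the solver's choices, Theorem 4.3 contains [2, Theorem 4.5].

## 5. Extensions.

### 5.1. Constant iterates.

Theorem 4.3 allows the algorithm to move among several optimal policies. Under (A.3) it settles on one. Part (ii) below is the extreme point argument of Philpott and Guan [11], which we need only for this addendum and only when nonviolated cuts are stored.

**Corollary 5.1.** *Assume the hypotheses of Theorem 4.3.*

*(i) Suppose that only violated cuts are stored and that identical subproblems receive identical primal solutions. Let $\tau$ be the first iteration at which all nodes are exact. Then $\mathbb E\tau\le N/\delta$, and the cuts and the optimal policy do not change from iteration $\tau$ onward.*

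*(ii) Under (A.3), whether or not nonviolated cuts are stored, the cuts and the policy are eventually constant. The final policy is optimal with probability one.*

*Proof.* (i) No valid cut is violated at an exact node. Iteration $\tau$ therefore stores nothing, and the next iteration has the same subproblems and solutions. By induction nothing changes afterward. Hence $\tau$ equals the count bounded in Theorem 4.3.

(ii) The set $\mathcal C_{T+1}^1$ never changes. Once the sets $\mathcal C_{t+1}^j$ stop changing, the dual feasible region of $P_t$ is fixed. Each of its finitely many extreme points determines one cut per realization, so the sets $\mathcal C_t^j$ eventually stop changing too. When all sets are fixed, (A.3) fixes the policy, and Theorem 4.3 gives its optimality. ∎

### 5.2. Infinitely many cuts.

Without (A.3), the first step of the standard proof can fail. Take $T=2$, $n_2=1$, $c_1=0$, and $x_1=(u,s)\ge0$ with $u+s=2$. Let

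$$Q_2(x_1,\xi_2^1)=\min\{y_1+y_2:\ y_1-y_2=u-1,\ y_1+y_2+y_3=2,\ y\ge0\}=|u-1|.$$

With initial cuts $\pm(u-1)/2$, every forward pass returns $u=1$. At this point $(a,0)$ is an optimal dual solution for every $a\in[-1,1]$. Suppose the solver returns $a_k=1-1/(k+3)$ at iteration $k$ and all cuts are stored. Then each cut $a_k(u-1)$ strictly raises the approximation on $(1,2]$, so the approximation never stabilizes. Yet all these cuts have the same contact set, the single point $u=1$.

## 6. Conclusions.

For the finite-support Wasserstein model under (A.1)–(A.2), almost sure finite convergence follows from two observations. Valid cuts have finitely many contact sets, and sampling a deepest inexact node produces a new one. Extreme points and tie-breaking play no part in reaching optimality. The bound $N/\delta$ is not a practical complexity estimate, since $N$ can be very large and $\delta$ is typically exponentially small in $T$. The argument gives no stopping test and does not cover deletion of stored cuts.
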